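# The Price of Integral Caching in Symmetric Cache Networks with Link Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint caching and routing is a linear program if caches may hold coded fractions of items. We determine how much link load can be lost by storing whole items instead. Consider networks with symmetric links, at most $n$ nodes, and at most $n$ items. Enlarge each cache by a fixed fraction $\epsilon>0$ and by $\sigma$ spare slots, where $\sigma$ lies between a fixed power of $\log n$ and $n$. On instances that are feasible under fractional caching, we show that the worst-case congestion of integral caching with multi-path routing is $\Theta(\log n/\log\sigma)$. The lower bound holds even for equal caches and for demands far below the link capacities. The upper bound is attained by a randomized polynomial-time algorithm, which bounds the routing cost by the same factor.**

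***Index Terms*—cache network, joint caching and routing, integrality gap, congestion, randomized rounding.**

## I. Introduction

A cache can store a content item whole, or it can store a coded fraction of the item. Fractions let a request draw on many caches at once, which spreads its traffic over many links. Whole items are simpler to deploy. A network designer therefore needs to know how much bandwidth the simpler choice can cost.

Xie et al. [1] placed both choices in one optimization over an arbitrary capacitated topology and raised the question of how they compare. They solved the case of small demands and caches that hold either the entire catalog or nothing, by rounding the fractional optimum with congestion close to one and no extra cost. For general caches they gave a heuristic, and identified multi-source unsplittable routing as a basic obstacle to a guarantee.

In this work, we determine how far such a rounding guarantee extends to general caches. Integral caching turns out to be an obstacle in its own right. It can force an unbounded loss even if links are symmetric, demands are small, routing is splittable, and caches are enlarged by any polylogarithmic factor. For symmetric networks with moderately enlarged caches, we find the order of this loss.

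### A. Related Work

**Joint caching and routing:** Coded and uncoded placement were studied for one-hop networks in [2]. For arbitrary topologies, [3] approximates the caching gain without link capacities, and [4] approximates the number of served requests. The algorithm of [5] handles both costs and link capacities but has no end-to-end guarantee.

**Data placement:** With symmetric costs and no link capacities, integral placement is within a constant factor of the fractional optimum [6]. A constant factor is also possible under server load limits if capacities are enlarged [7]. Our lower bound shows that link capacities behave differently. Link congestion has been treated for a single item [8] and for quorum elements that are each placed once [9]. To our knowledge, neither of our bounds was previously known. We consider coding only within an item, unlike coded multicasting [10] and coding across sessions [11].

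**Techniques:** High girth is a standard tool in lower bounds for undirected routing [12]. Our algorithm uses layers of greedy spanners [13], [14], the duality between stretch and congestion [15], contraction of heavy edges [16], filtering [17], and sorted blocks [18]. Its last stage adapts the exponential clocks of An, Norouzi-Fard, and Svensson [19], who bound expected loads. The main new difficulty is to bound all loads simultaneously when one caching decision can move far more traffic than a link can carry.

### B. Summary of Contributions

1) We construct symmetric instances of size $n$ that are feasible under fractional caching, but on which storing at most $M\ge\log n$ items per node forces congestion $\Omega(\log n/\log M)$.

2) For symmetric networks and any integer $t\ge1$, we round a fractional placement so that the load of every link, summed over both directions, grows by a factor $O(t/\epsilon)$. Each cache grows by a factor $1+\epsilon$ plus $n^{1/t}\,\mathrm{poly}(\log n/\epsilon)$ slots. For fixed $\epsilon$ and at least polylogarithmically many spare slots, this matches the lower bound.

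3) We derive corresponding tight bounds for single-path routing of small demands, for large caches, and for items cut into chunks.

**Roadmap.** Section II defines the problem. Section III gives the lower bounds, Section IV gives the algorithm, and Section V concludes. *Proofs are collected in the Appendix.*

## II. Problem Formulation

### A. Network Model

We use the model of [1]. Each link $(u,v)$ of a directed graph $G=(V,E)$ has a capacity $c_{uv}>0$ and a cost $w_{uv}\ge0$. Node $v$ can store $c_v\in\mathbb N$ items from a catalog $C$ of equal-sized items, and $U:=\{v:c_v\ge1\}$ is the set of caches. A request $\rho=(i,s)\in R\subseteq C\times V$ asks for item $i$ at node $s$ with rate $\lambda_\rho>0$. We write $\lambda_{\max}$ for the largest rate and $c_{\min}$ for the smallest link capacity.

An instance has *size* $n\ge4$ if $|V|,|C|\le n$. It is *symmetric* if every link has a reverse link of the same capacity and cost.

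### B. Model of Caching and Routing

A *solution* consists of a placement $x_{vi}\in[0,1]$ and, for each request $\rho=(i,s)$, a source selection $r^\rho$ with

$$\sum_{v}r^\rho_v=1,\qquad 0\le r^\rho_v\le x_{vi},\tag{1}$$

and a flow $f^\rho$ that carries $r_v^\rho$ units from each $v$ to $s$.

The *load* of link $(u,v)$ is $\sum_\rho\lambda_\rho f^\rho_{uv}$, and its *two-way load* adds the load of $(v,u)$. The *congestion* is the largest ratio of load to capacity. The *cost* is the sum of the loads weighted by $w$.

Caching is integral if every $x_{vi}\in\{0,1\}$. Routing is integral if every $f^\rho$ is a single path. Routing may be fractional unless stated otherwise.

### C. Problem: The Price of Integral Caching

An instance is *feasible* if some solution has congestion at most 1 and satisfies $\sum_i x_{vi}\le c_v$ for all $v$. Let $\mathrm{OPT}$ be the least cost of such a solution. This is the linear program called FC-FR in [1].

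**Definition 1.** An *$(\epsilon,\sigma)$-solution* uses integral caching, stores at most $(1+\epsilon)c_v+\sigma$ items at each $v\in U$, and stores nothing elsewhere. The *price of integral caching* $\Gamma(n,\epsilon,\sigma)$ is the supremum, over feasible symmetric instances of size $n$, of the least congestion of an $(\epsilon,\sigma)$-solution.

## III. Lower Bound Analysis

Our example has many thin links and no short cycles. Fractional caching serves every item over many short paths. With few replicas, most of the traffic has to take long detours.

**Theorem III.1.** For all integers $M,g\ge1$, there is a feasible symmetric instance of size $(8M^2)^{8g+8}$, with $c_v=1$ at every node and $\lambda_{\max}=c_{\min}/(8M^2)$, that has the following property. Suppose a solution has congestion at most $M$, and each node holds positive fractions of at most $M$ items. Then its congestion is at least $g/4$ and its cost is at least $(g/2)\,\mathrm{OPT}$.

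**Corollary III.2.** For $0\le\epsilon\le1$ and $\sigma\ge\log_2 n$, we have $\Gamma(n,\epsilon,\sigma)=\Omega(\log n/\log\sigma)$.

*Remark:* The rounding guarantee of [1, Theorem IV.7] thus cannot extend to general caches with any constant factors for congestion, cost, and storage. This compares integral caching with the fractional optimum and needs no complexity assumption. It is not a hardness result for approximating the integral optimum.

The loss becomes polynomial if we drop either symmetry or the extra storage.

**Proposition III.3.** (i) For every $k\ge2$, there is a feasible asymmetric instance of size $2k$ with unit caches on which storing at most $M$ items per cache forces congestion at least $k/M$. (ii) For $\epsilon<1$, $\Gamma(n,\epsilon,0)\ge n-2$.

## IV. Algorithm Design

We now show that Corollary III.2 is tight for fixed $\epsilon>0$ once $\sigma$ exceeds a fixed power of $\log n$. Fix a symmetric instance, a solution $(x,r,f)$ with $\sum_ix_{vi}\le c_v$ for all $v$, an integer $t\ge1$, and $\epsilon\in(0,1]$. Set

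$$\delta=\frac\epsilon8,\quad L=40\ln n,\quad N=\Big\lceil\frac{108L}{\delta^2}\Big\rceil,\quad K=N^5L^4,\quad \eta=\frac1{\delta K}.\tag{2}$$

The algorithm first spreads traffic between caches over many paths. It then replaces the requests by clients that each have little effect on any link. Finally, it serves these clients by a rounding in which each random choice has limited influence.

### A. Spreading the Traffic

*1) Auxiliary Graph:* Let $H$ be the undirected graph on $U$ with capacities

$$W_{uv}:=\sum_\rho\lambda_\rho r_u^\rho r_v^\rho\qquad(u\ne v),$$

omitting edges of capacity zero. In $H$, both directions share the capacity of an edge.

**Lemma IV.1.** Traffic routed in $H$ with congestion $\alpha$ can be routed in $G$ so that each two-way load is at most $\alpha$ times its value under $f$.

*2) Spread Flows:* For each edge $uv$ of $H$, we choose a unit flow $\Phi_{uv}$ between $u$ and $v$ in $H$. Let $\phi_{uv}(e)$ be its amount on edge $e$ divided by $W_e$, and let $\theta_{uv}:=\max_e\phi_{uv}(e)$. Both quantities are zero when $u=v$.

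**Lemma IV.2.** One can compute in polynomial time flows $\Phi_{uv}$ and a linear order $\prec$ on $U$ such that, for some $\Delta=O(n^{1/t}\log^2n)$ with $\Delta\ge1$,

$$\sum_{uv}W_{uv}\phi_{uv}(e)\le4t\quad\forall e,\qquad\sum_{v\succ u}W_{uv}\theta_{uv}\le\Delta\quad\forall u.\tag{3}$$

### B. Reduction to Small Clients

The second bound in (3) charges each pair to its earlier node. We therefore use the earliest sources of a request as relays.

Write $r^\rho=\delta a^\rho+(1-\delta)b^\rho$, where $\delta a^\rho$ is the first $\delta$ of the mass of $r^\rho$ in the order $\prec$. Then $a^\rho$ and $b^\rho$ are probability vectors, and $a_u^\rho b_v^\rho>0$ implies $u\preceq v$. Define

$$d_i(u,v):=\sum_{\rho\text{ for item }i}\lambda_\rho a^\rho_ub^\rho_v,\qquad d_i(u):=\sum_vd_i(u,v),\qquad\omega_{ui}:=\sum_vd_i(u,v)\theta_{uv}.$$

Each pair $(u,i)$ with $d_i(u)>0$ independently becomes a *relay* with probability

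$$p_{ui}:=\min(1,\;Lx_{ui}/\delta+K\omega_{ui}).$$

A relay is *hot* if $K\omega_{ui}\ge1$, in which case $u$ stores $i$. Every other relay $j=(u_j,i_j)=(u,i)$ is a *client* with rate $\mu_j:=d_i(u)/p_{ui}$. Its source distribution $P_j$ is obtained from $d_i(u,\cdot)/d_i(u)$ by deleting the nodes $v$ with $\mu_j\theta_{uv}>\eta$ and renormalizing.

**Lemma IV.3.** With probability $1-O(1/n)$, all of the following hold.

(a) Every request $\rho=(i,s)$ has $\xi_\rho:=\sum_{u:(u,i)\text{ relay}}a_u^\rho/p_{ui}\ge1/2$.

(b) Every edge $e$ of $H$ has $\sum_{(u,i)\text{ relay}}\sum_vd_i(u,v)\phi_{uv}(e)/p_{ui}\le16t/\delta$.

(c) Every $u\in U$ hosts at most $(2Lc_u+4K\Delta)/\delta$ relays, of which at most $2K\Delta/\delta$ are hot.

(d) $P_j(v)\le x_{vi_j}/(1-\delta)^2$ for all $j,v$, and $\sum_j\mu_j\sum_vP_j(v)\phi_{u_jv}(e)\le32t/\delta$ for all $e$.

### C. Rounding for Small Clients

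*1) Cells:* Fix a node $v$ and an item $i$. Let $0<s_1<s_2<\cdots$ be the distinct positive values of $P_j(v)$ among the clients of $i$, and let $s_0=0$. For each $l\ge1$, sort the clients of $i$ with $P_j(v)\ge s_l$ by decreasing rate. Cut this list into consecutive blocks of $N$, the last possibly smaller.

Each block is a *cell* $z$ with *site* $v$, mass $m_z:=s_l-s_{l-1}$, member set $J_z$, and total rate $\Lambda_z:=\sum_{j\in J_z}\mu_j$. The first block of a list is *primary*. Every other block has a *predecessor*, whose $N$ members each have rate at least $\Lambda_z/N$.

Let $B_j$ be the set of cells containing $j$. Those with site $v$ have total mass $P_j(v)$, so $B_j$ has total mass $m(B_j)=1$.

*2) Labels and Trajectories:* Each cell $z$ draws a *label*, with all choices independent:

- an exponential *clock* $\tau_z$ of rate $m_z$;
- a *pointer* $\pi(z)\in J_z$, equal to $j$ with probability $\mu_j/\Lambda_z$;
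- if $z$ is not primary, a *helper* $h(z)$ chosen uniformly from the members of its predecessor.

Let $z(j)$ be the cell of $B_j$ with the smallest clock. A cell $z$ is a *root* if $z(\pi(z))=z$. The *trajectory* of $j_0$ is the sequence given by $j_{l+1}=\pi(z(j_l))$, ending at the first $j_l$ for which $z(j_l)$ is a root. It is finite because the clocks $\tau_{z(j_l)}$ strictly decrease. Let $Y_j$ be the total rate of the clients whose trajectories contain $j$.

The next lemma is a counterpart of the path-counting bound in [19]. It needs a separate proof because our pointers are independent, which we use later for concentration.

**Lemma IV.4.** For every client $j$ and every $z\in B_j$, we have $\mathbb E[Y_j\mathbb 1_{z(j)=z}]\le52\mu_jm_z$. A given trajectory has more than $k$ clients with probability at most $2^{-k}$.

**Algorithm 1:** Clock Rounding

1. Form the cells and draw their labels.
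2. *Open* every root. Also open every cell $z$ that equals $z(j)$ for some $j$ and has $\mu_{\pi(z)}<\Lambda_z/N^3$.
3. For each open cell, store its item at its site if it is primary, and at the node of its helper otherwise.
4. For each client with $Y_j>N\mu_j$, store $i_j$ at $u_j$.
5. Move each client's demand toward a replica using the flows $\Phi$; the content travels in reverse. Demand at $j$ stops if step 4 applied to $j$. Otherwise it moves to the site of $z=z(j)$. If $z$ is open, it ends at the replica of step 3. If not, it continues from $\pi(z)$.

**Lemma IV.5.** Fix clients that satisfy Lemma IV.3(d). Algorithm 1 places different items independently, and

$$\Pr[v\text{ stores }i]\le\frac{1+1/N}{(1-\delta)^2}\,x_{vi}+\frac{54}N\,\mathbb 1_{(v,i)\text{ is a client}}.\tag{4}$$

With probability $1-O(1/n)$, it serves every client $j$ at rate $\mu_j$ with congestion $O(t/\delta)$ in $H$.

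### D. Overall Algorithm

**Algorithm 2:** Integral Caching from Fractional Caching

1. Compute $H$, the flows $\Phi$, and the order $\prec$.
2. Sample the relays and store the items of the hot relays.
3. Supply the other relays by Algorithm 1, scaling each client's flow to the rate needed in step 4.
4. For each request $\rho=(i,s)$, relay $(u,i)$, and node $v$, send rate $\lambda_\rho a^\rho_ub^\rho_v/(p_{ui}\xi_\rho)$ from $u$ to $v$ along $\Phi_{uv}$, and then along the $v$-to-$s$ paths of $f^\rho$.
5. Map the traffic in $H$ to $G$ by Lemma IV.1 and remove cycles.

**Theorem IV.6.** On a symmetric instance of size $n$, Algorithm 2 runs in polynomial time. With probability $1-O(1/n)$, it returns an $(\epsilon,\sigma)$-solution with

$$\sigma=O\big(n^{1/t}(\log n/\epsilon)^{11}\big)$$

in which every two-way load is $O(t/\epsilon)$ times its value under $f$.

**Corollary IV.7.** There is an absolute constant $A_0$ such that the following holds whenever $0<\epsilon\le1$ and $A_0(\log n/\epsilon)^{22}\le\sigma\le n$. For every feasible symmetric instance of size $n$, a randomized polynomial-time algorithm finds an $(\epsilon,\sigma)$-solution with congestion at most $\alpha$ and cost at most $\alpha\,\mathrm{OPT}$, where $\alpha=O\big(\log n/(\epsilon\log\sigma)\big)$. If $\lambda_{\max}\le c_{\min}/\ln n$, the routing can also be made integral. In particular, for fixed $\epsilon$,

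$$\Gamma(n,\epsilon,\sigma)=\Theta\Big(\frac{\log n}{\log\sigma}\Big).$$

*Remark:* Since $\mathrm{OPT}$ is at most the integral optimum, this gives an approximation guarantee for the general case of [1] on symmetric networks, with enlarged caches and bounded link overload.

For large caches or chunked items, the spare slots can be absorbed into the factor $1+\epsilon$.

**Corollary IV.8.** Fix $\epsilon\in(0,1]$, and consider feasible symmetric instances of size $n$ with storage limited to $(1+\epsilon)c_v$. There is a constant $A_\epsilon$ such that, for integers $q$ with $A_\epsilon\log^{22}n\le q\le n$, the worst-case least congestion is $\Theta(\log n/\log q)$ in each of these settings:

(i) caching is integral, and $c_v\ge q$ for all $v\in U$;

(ii) each item is cut into $q$ equal chunks, which are stored uncoded;

(iii) each item is coded using $q$ sub-chunks, meaning that every $x_{vi}$ is a multiple of $1/q$.

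## V. Conclusion

In symmetric networks whose caches are enlarged by a fixed fraction and by at least polylogarithmically many slots $\sigma\le n$, the price of integral caching is $\Theta(\log n/\log\sigma)$. A constant price thus takes polynomially many spare slots, or polynomially many chunks per item whether or not they are coded. The results are asymptotic, and we did not optimize the exponent 22. The best dependence on $\epsilon$ and the price for smaller $\sigma$ remain open.

## References

[1] T. Xie, S. Thakkar, T. He, P. McDaniel, and Q. Burke, "Joint caching and routing in cache networks with arbitrary topology," in *IEEE ICDCS*, 2022.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] S. Ioannidis and E. Yeh, "Jointly optimal routing and caching for arbitrary network topologies," *IEEE J. Sel. Areas Commun.*, 2018.

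[4] B. Liu, K. Poularakis, L. Tassiulas, and T. Jiang, "Joint caching and routing in congestible networks of arbitrary topology," *IEEE Internet Things J.*, 2019.

[5] Y. Li, Y. Zhang, S. Ioannidis, and J. Crowcroft, "Jointly optimal routing and caching with bounded link capacities," arXiv:2302.02508, 2023.

[6] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, 2008.

[7] S. Guha and K. Munagala, "Improved algorithms for the data placement problem," in *SODA*, 2002.

[8] K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson, "Simultaneous source location," *ACM Trans. Algorithms*, 2009.

[9] D. Golovin, A. Gupta, B. Maggs, F. Oprea, and M. Reiter, "Quorum placement in networks: Minimizing network congestion," in *PODC*, 2006.

[10] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

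[11] X. Zhang, B. Li, and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367, 2026.

[12] M. Andrews and L. Zhang, "Hardness of the undirected congestion minimization problem," *SIAM J. Comput.*, 2007.

[13] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[14] I. Koutis and S. C. Xu, "Simple parallel and distributed algorithms for spectral graph sparsification," *ACM Trans. Parallel Comput.*, 2016.

[15] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *STOC*, 2008.

[16] A. Benczúr and D. Karger, "Randomized approximation schemes for cuts and flows in capacitated graphs," *SIAM J. Comput.*, 2015.

[17] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *STOC*, 1992.

[18] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

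[19] H.-C. An, A. Norouzi-Fard, and O. Svensson, "Dynamic facility location via exponential clocks," arXiv:1411.4476, 2014.

[20] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, 1963.

[21] S. Boucheron, G. Lugosi, and P. Massart, "Concentration inequalities using the entropy method," *Ann. Probab.*, vol. 31, no. 3, pp. 1583–1614, 2003.

[22] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

## Appendix: Supporting Proofs

We use three standard Chernoff bounds. Let $X$ be a sum of independent nonnegative terms, each either constant or at most $1/\zeta$, and let $\mathbb EX\le\bar\mu$. Then

$$\Pr[X<\mathbb EX/2]\le e^{-\zeta\mathbb EX/8},\qquad\Pr[X>2\bar\mu]\le e^{-\zeta\bar\mu/3}.$$

If $\zeta=1$, then also $\Pr[X>(1+\delta)\bar\mu+y]\le(1+\delta)^{-y}$ for all $y\ge0$.

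### A. Proof of Theorem III.1

*Construction.* For $d,\gamma\ge3$, there is a $d$-regular graph of girth at least $\gamma$ on at most $d^\gamma$ vertices [20]. Let $k=8M^2$. Taking a bipartite double cover gives a $k^4$-regular bipartite graph of girth greater than $2g$, with $Q\le k^{8g+4}$ vertices on each side.

Call the left vertices *hubs*. Split each right vertex into $k^3$ *stores* of degree $k$, which does not reduce the girth. The resulting $D:=Qk^4$ *core* edges have capacity 1 and cost 1 in each direction.

Partition the edges at each hub into $k^3$ groups of $k$, and create one item per group. Attach $k^2$ leaves to each hub by symmetric links of capacity $k^2$ and cost 0. Each leaf requests each item of its hub at rate $1/k$. Every item then has total rate $k$, and the total demand is $D$.

Give every node a unit cache. There are $Qk^3$ items and $Q(1+k^2+k^3)\le2Qk^3\le k^{8g+8}$ nodes.

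*Feasibility.* For each of its $k$ edges, a store keeps a fraction $1/k$ of that edge's item. Every request draws equally from the $k$ stores of its group. Each core edge carries 1 and each leaf link carries $k^2$. Hence the instance is feasible and $\mathrm{OPT}\le D$.

*Lower bound.* Take a solution as in the statement and decompose its flows into simple paths, discarding cycles. Call an item *local* if some of it is held at its hub or at a leaf of its hub. The local items have total rate at most

$$QM(1+k^2)k\le 2MD/k\le D/4.$$

Now fix a nonlocal item and a node holding some of it. Every path from that node to a requester of the item reaches the item's hub and uses a core edge. By the girth condition, at most one simple path from the node to the hub has $g$ or fewer core edges. This path carries at most $M$, by the congestion assumption. There are at most $2MQk^3$ such node–item pairs, so these short paths carry at most $2M^2D/k=D/4$ in total.

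At least $D/2$ of the demand therefore crosses more than $g$ core edges. The total core load, which equals the cost, is at least $gD/2$. Averaging over the $2D$ directed core links gives congestion at least $g/4$. □

### B. Proofs of Corollary III.2 and Proposition III.3

For the corollary, take $M=\lceil\sigma\rceil+2$ and $g=\lfloor\log n/(8\log(8M^2))\rfloor-1$. If $g\ge1$, Theorem III.1 gives $\Gamma\ge\min(M,g/4)=g/4$. Otherwise $\log n/\log\sigma=O(1)$, and a requester without a cache behind one saturated link gives $\Gamma\ge1$.

For (i), direct a link of capacity 1 from each of $k$ unit caches to each of $k$ requesters without caches. Each requester asks for its own item at rate $k$. Storing $1/k$ of every item in every cache is feasible. With $M$ items per cache, some item lies in at most $M$ caches, so one of their links carries at least $k/M$.

For (ii), take a star with $k=n-1$ unit caches as leaves and links of capacity 1. The center has no cache. It requests one item at rate $k-1$ and each of $k-1$ other items at rate $1/(k-1)$. Storing $1/k$ of every item at every leaf is feasible. An $(\epsilon,0)$-solution stores each item exactly once, so some link carries $k-1$. □

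### C. Proof of Lemma IV.1

After discarding cycles, write $f^\rho=\sum_vr_v^\rho F_v^\rho$, where $F_v^\rho$ is a unit flow from $v$ to the requester. Consider traffic from $u$ to $v$ on an edge of $H$. For each $\rho$, send a fraction $\lambda_\rho r^\rho_ur^\rho_v/W_{uv}$ of it along $F_u^\rho$ and then backward along $F_v^\rho$. The total use of $F_v^\rho$ in either direction is at most $\alpha\sum_{u\ne v}\lambda_\rho r^\rho_ur^\rho_v\le\alpha\lambda_\rho r_v^\rho$. □

### D. Proof of Lemma IV.2

*Unit capacities.* Consider a loopless multigraph with at most $n$ vertices and $n^2$ edges. Let $\Delta_0:=2n^{1/t}(1+2\ln n)$. We claim that there are unit flows $\Psi_e$, one between the ends of each edge $e$, such that

$$\sum_e\Psi_e(e')\le2t-1\quad\forall e',\qquad\sum_{e\subseteq S}\max_{e'}\Psi_e(e')\le\Delta_0|S|\quad\text{for all vertex sets }S.\tag{5}$$

Regard each flow as a distribution on simple paths. The families satisfying the second condition form a compact convex set. By the minimax theorem, it suffices to find, for any nonnegative edge lengths $\ell$ summing to 1, a family in this set of total length at most $2t-1$.

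Process the edges by increasing length. Put each edge into the first of the layers $1,2,\dots$ in which its ends are not yet joined by a path of at most $2t-1$ edges. An edge $e$ in layer $k$ then has $k$ edge-disjoint paths between its ends: itself and one in each earlier layer. Each has length at most $(2t-1)\ell_e$. Split $\Psi_e$ equally among them. The total length is at most $2t-1$, and $\max_{e'}\Psi_e(e')=1/k$.

Each layer has girth greater than $2t$. By the Moore bound, it has at most $|S|^{1+1/t}+|S|\le2n^{1/t}|S|$ edges inside $S$. Summing $1/k$ over at most $n^2$ layers proves the second condition and hence the claim.

*General capacities.* An edge of $H$ has class $l$ if $2^l\le W_e<2^{l+1}$. Let $D:=\lceil\log_2(2n^2)\rceil$. Let $H_l$ consist of the class-$l$ edges after all edges of class at least $l+D$ are contracted.

Apply (5) to the non-loop edges of $H_l$, and lift each path to a simple path of $H$ through the contracted components. Route each loop on a simple path inside its component, and set $\Psi_e=0$ for it.

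For $e$ of class $l$, we have $W_e\phi_e(e')\le2\Psi_e(e')$ on class-$l$ edges $e'$, and $W_e\phi_e(e')\le n^{-2}$ on contracted edges. No other edges are used. Therefore

$$\sum_eW_e\phi_e(e')\le2(2t-1)+1\le4t,\qquad W_e\theta_e\le2\max_{e'}\Psi_e(e')+n^{-2}.$$

Fix a nonempty $S\subseteq U$. Let $\nu_l$ be the number of components meeting $S$ in the subgraph of $H$ with the edges of class at least $l$. Then $\nu_l$ is nondecreasing in $l$ and at most $|S|$.

Let $S_l$ be the set of vertices of $H_l$ touched by non-loop edges whose original ends both lie in $S$. These edges merge $S_l$ into at most $|S_l|/2$ groups, so $|S_l|\le2(\nu_{l+D}-\nu_l)$. Telescoping gives $\sum_l|S_l|\le2D|S|$. By (5),

$$\sum_{e\subseteq S}W_e\theta_e\le\Delta_1|S|,\qquad\Delta_1:=4D\Delta_0+1.$$

Every nonempty $S$ thus contains a node $u$ with $\sum_{v\in S}W_{uv}\theta_{uv}\le2\Delta_1$. Removing such nodes one at a time gives the order.

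*Computation.* Use a linear program whose variables are the flows and nonnegative charges $y_{e,u},y_{e,v}$ for each edge $e=uv$. Impose the first bound of (3), together with $W_e\phi_e(e')\le y_{e,u}+y_{e,v}$ for all $e,e'$ and $\sum_{e\ni u}y_{e,u}\le2\Delta_1$ for all $u$. The order just constructed shows that this program is feasible. Any solution satisfies $\sum_{e\subseteq S}W_e\theta_e\le2\Delta_1|S|$, so the same removal procedure gives (3) with $\Delta=4\Delta_1$. □

### E. Proof of Lemma IV.3

We have $a^\rho\le r^\rho/\delta$ and $b^\rho\le r^\rho/(1-\delta)$. Hence $\sum_id_i(u,v)\le2W_{uv}/\delta$ for $u\prec v$. By (1) and (3),

$$\sum_i\omega_{ui}\le\frac{2\Delta}\delta,\qquad\sum_{i,u,v}d_i(u,v)\phi_{uv}(e)\le\frac{8t}\delta,\qquad\frac{d_i(u,v)}{d_i(u)}\le\frac{x_{vi}}{1-\delta}.\tag{6}$$

The sum in (a) has mean 1, and its nonconstant terms are at most $1/L$. The sum in (b) has mean at most $8t/\delta$, and its nonconstant terms are at most $\omega_{ui}/p_{ui}\le1/K$. The number of relays at $u$ has mean at most $(Lc_u+2K\Delta)/\delta$, a bound that is at least $L$. Each of these $O(n^2)$ estimates fails with probability at most $e^{-L/8}=n^{-5}$. The bound on hot relays follows directly from (6).

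Every client has $\omega_{ui}/p_{ui}\le1/K$, whether or not $p_{ui}=1$. This quantity is the mean of $\mu_j\theta_{uv}$ when $v$ is drawn from $d_i(u,\cdot)/d_i(u)$. By Markov's inequality, the deleted mass is at most $\delta$. Part (d) now follows from (6) and (b). □

### F. Proof of Lemma IV.4

*Forward exposure.* Condition on a trajectory beginning with $j_0,\dots,j_l$ and on its cells $z(j_0)=z_0,\dots,z(j_l)=z_l$. Let $A_l:=B_{j_0}\cup\dots\cup B_{j_l}$. The conditioning involves only the pointers of $z_0,\dots,z_{l-1}$ and the relative order of the clocks in $A_l$. It implies that $z_l$ has the smallest clock in $A_l$.

The minimum of independent exponential clocks is independent of their order, so $\tau_{z_l}$ is exponential with rate $m(A_l)$. The pointer of $z_l$ is still unexposed. Given $\pi(z_l)=j'$, the trajectory continues exactly when $z(j')\notin A_l$. Each $z'\in B_{j'}\setminus A_l$ equals $z(j')$ with probability $m_{z'}/m(A_l\cup B_{j'})$.

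Since $m(A_l)\ge1\ge m(B_{j'}\setminus A_l)$, the trajectory continues with probability at most $1/2$. This proves the second claim.

Multiplying the conditional probabilities also shows that

$$\mu_{j_0}\Pr[\text{prefix }j_0,z_0,\dots,j_k,z_k]\le\mu_{j_k}m_{z_k}\prod_{l=1}^k\Big(\frac{m_{z_{l-1}}\mu_{j_{l-1}}}{\Lambda_{z_{l-1}}}\Big)\chi_l,\tag{7}$$

where

$$\chi_l:=\frac{\mathbb 1_{z_l\notin B_{j_{l-1}}}}{m(B_{j_{l-1}}\cup B_{j_l})}\le1.$$

*Backward walk.* The factors in parentheses in (7) are the transition probabilities of a walk started at $j_k$. From a client, this walk chooses one of its cells by mass and then a member of that cell by rate.

Let $\mathrm{dist}(j,j'):=m(B_j\setminus B_{j'})$. This is half the mass of the symmetric difference, so it is a pseudometric. Two consecutive backward steps $j\to y\to j'\to y'\to j''$ contribute factors $\chi$ whose product is at most

$$\frac{\mathbb 1_{y\notin B_{j''}}}{(1+\mathrm{dist}(j,j'))(1+\mathrm{dist}(j',j''))}.\tag{8}$$

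We claim that (8) has mean at most $25/26$ for every starting client $j$. Let $\gamma=1/12$. Let $\mathcal E$ be the event that both distances are at most $\gamma$ and $y\notin B_{j''}$. Outside $\mathcal E$, (8) is at most $12/13$, so it suffices to show that $\Pr[\mathcal E]\le1/2$.

Let $\mathcal N$ be the set of clients within distance $\gamma$ of $j$, and let $\mu(\cdot)$ denote total rate. Call $y\in B_j$ *good* if $\mu(J_y\cap\mathcal N)\ge\mu(\mathcal N)/2$. Since

$$\sum_{y\in B_j}m_y\,\mu(\mathcal N\setminus J_y)=\sum_{j'\in\mathcal N}\mu_{j'}\,\mathrm{dist}(j,j')\le\gamma\,\mu(\mathcal N),$$

the other cells of $B_j$ have total mass at most $2\gamma$.

For good $y$, the pair $(y,j')$ has probability at most $2m_y\mu_{j'}/\mu(\mathcal N)$. Given $j'$, the client $j''$ is independent of $y$. On $\mathcal E$, we have $j'\in\mathcal N$ and $y\in B_j\setminus B_{j''}$, a set of mass at most $2\gamma$. Summing first over $y$, then over $j''$, and then over $j'$ gives $\Pr[\mathcal E,\ y\text{ good}]\le4\gamma$. Hence $\Pr[\mathcal E]\le6\gamma=1/2$.

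Finally, sum (7) over all prefixes ending in $(j,z)$. The Markov property gives

$$\mathbb E[Y_j\mathbb 1_{z(j)=z}]\le\mu_jm_z\sum_{k\ge0}(25/26)^{\lfloor k/2\rfloor}=52\mu_jm_z.\qquad\square$$

### G. Proof of Lemma IV.5

*Storage.* Different items use disjoint sets of labels, so they are placed independently.

A cell $z$ is a root with probability $m_z$. It equals some $z(j)$ with probability at most $Nm_z$. Independently of the clocks, its pointer has rate below $\Lambda_z/N^3$ with probability at most $N^{-2}$. Thus $z$ opens with probability at most $(1+1/N)m_z$, independently of its helper.

The primary cells of item $i$ at site $v$ have total mass $\max_{j:i_j=i}P_j(v)$, which gives the first term of (4). Each cell is the predecessor of at most one cell, and the two have the same mass and site. A client is therefore the helper of an open cell with probability at most $2/N$. By Lemma IV.4 and Markov's inequality, step 4 applies to it with probability at most $52/N$. This proves (4).

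*Expected load.* Fix an edge $e$ of $H$, and abbreviate $\phi_{u_jv}(e)$ to $\phi(j,v)$. For a client $j$ whose cell $z=z(j)$ has site $v$, let

$$\kappa_j:=\phi(j,v)+\mathbb 1_{\mu_{\pi(z)}\ge\Lambda_z/N^3}\,\phi(\pi(z),v)+\phi(h(z),v),$$

omitting the last term if $z$ is primary. At most $\min(Y_j,N\mu_j)$ demand leaves $j$ in step 5. The congestion of $e$ is therefore at most $\sum_j\min(Y_j,N\mu_j)\kappa_j$.

By construction, $\mu_{j'}\phi(j',v)\le\eta$ whenever $P_{j'}(v)>0$. Also $\mu_j\le\mu_{h(z)}$, and $\mu_j\le N^3\mu_{\pi(z)}$ when the indicator is 1. Hence

$$\mu_j\kappa_j\le3N^3\eta.\tag{9}$$

The variable $Y_j\mathbb 1_{z(j)=z}$ does not depend on $\pi(z)$ or $h(z)$, because a trajectory reaches $j$ only through cells with clocks larger than $\tau_z$.

For a cell $z$ with site $v$, put $\beta_z:=m_z\sum_{j\in J_z}\mu_j\phi(j,v)$. By Lemma IV.4, the clients with $z(j)=z$ contribute at most $52\beta_z$ to $\mathbb E\sum_jY_j\kappa_j$ through each of the first two terms of $\kappa_j$. If $z$ has predecessor $z'$, they contribute through the third term at most

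$$52m_z\frac{\Lambda_z}N\sum_{j'\in J_{z'}}\phi(j',v)\le52\beta_{z'}.$$

Lemma IV.3(d) now gives

$$\mathbb E\sum_jY_j\kappa_j\le156\sum_z\beta_z=O(t/\delta).\tag{10}$$

*Concentration.* We use the following case of [21, Theorem 5]. Let $Z\ge0$ be a bounded function of independent variables indexed by $z$. Let $Z^z$ be its value when variable $z$ is replaced by an independent copy, and let $\mathbb E'$ average over the copies. If $\sum_z\mathbb E'(Z-Z^z)_+^2\le aZ$ almost surely, then for all $y>0$,

$$\Pr[Z>\mathbb EZ+y]\le\exp\Big(-\frac{y^2}{4a\mathbb EZ+2ay}\Big).\tag{11}$$

Let $T:=\lceil8\ln n\rceil$. Call a pair $(j_0,j)$ *counted* if $\tau_{z(j_0)}\le T$ and $j$ is among the first $T$ clients of the trajectory of $j_0$. Let $\tilde Y_j$ be the sum of $\mu_{j_0}$ over the counted pairs $(j_0,j)$. There are at most $n^2$ clients, so $\tilde Y=Y$ except with probability $n^2(e^{-T}+2^{-T})=O(1/n)$.

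Consider the following function of the labels:

$$Z:=\sum_j\min(\tilde Y_j,N\mu_j)\kappa_j.$$

Divide the term of $j$ into *shares* among its counted pairs, in proportion to $\mu_{j_0}$.

Resample the label of a cell $z$. Call a counted pair $(j_0,j)$ *disturbed* if the old trajectory from $j_0$ to $j$, including both ends, contains a member $j'$ of $z$ for which either $z=z(j')$ or the new clock of $z$ is below $\tau_{z(j')}$.

An undisturbed pair remains counted and keeps its value of $\kappa_j$. If undisturbed pairs make up a fraction $\psi$ of $\tilde Y_j$, the term of $j$ keeps at least a fraction $\psi$ of its value, because $\min(\psi\tilde Y_j,N\mu_j)\ge\psi\min(\tilde Y_j,N\mu_j)$. Hence $(Z-Z^z)_+$ is at most the total share $D_z$ of the disturbed pairs. We bound $D_z$ in two ways.

First, if $(j_0,j)$ is disturbed, then $j$ is among the first $T$ clients on the old trajectory of a member of $z$. There are at most $NT$ such clients. By (9), $D_z\le3N^5T\eta$.

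Second, a counted pair involves at most $T$ clients $j'$, each with $\tau_{z(j')}\le T$. Summed over $z$, the probability that $j'$ causes a disturbance is at most $1+\sum_{z\in B_{j'}}m_zT=1+T$. Thus $\sum_z\mathbb E'D_z\le T(1+T)Z$.

Together these bounds show that (11) applies with $a=3N^5T^2(1+T)\eta$. By (2), $a\ln n=O(1/\delta)$. Taking $y=\mathbb EZ+36a\ln n$ and using (10) gives $Z=O(t/\delta)$ except with probability $n^{-6}$. A union bound over the edges of $H$ completes the proof. □

### H. Proof of Theorem IV.6

There are polynomially many cells. The algorithm uses only the order of their clocks, which can be generated by weighted sampling without replacement. With Lemma IV.2, this gives a polynomial running time. Condition on the event of Lemma IV.3.

*Load.* By the definition of $\xi_\rho$, step 4 serves each request at exactly its rate. Since $\xi_\rho\ge1/2$, client $j$ needs a supply of at most $2\mu_j$. By Lemma IV.5, these supplies cause congestion $O(t/\delta)$ in $H$. By Lemma IV.3(b), the traffic leaving the relays adds at most $32t/\delta$. Lemma IV.1 transfers both bounds to $G$.

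The last leg from $v$ to the requester carries $\lambda_\rho b_v^\rho\le2\lambda_\rho r_v^\rho$, so it adds at most twice the original load. Each two-way load thus grows by a factor $O(t/\epsilon)$.

*Storage.* All relays and sites lie in $U$. By (2), (4), and Lemma IV.3(c), the expected number of items that Algorithm 1 stores at $v$ is at most

$$\frac{1+\delta}{(1-\delta)^2}c_v+\frac{54}N\cdot\frac{2Lc_v+4K\Delta}\delta\le(1+5\delta)c_v+K\Delta.$$

Apply the third Chernoff bound with $y=L/\delta$, and add the hot relays. With probability $1-O(1/n)$, every cache stores at most

$$(1+\delta)\big((1+5\delta)c_v+K\Delta\big)+\frac{L+2K\Delta}\delta\le(1+\epsilon)c_v+O(K\Delta/\delta)$$

items. Finally, $K=O(\log^9n/\epsilon^{10})$, so $K\Delta/\delta=O(n^{1/t}(\log n/\epsilon)^{11})$. □

### I. Proofs of Corollaries IV.7 and IV.8

Apply Theorem IV.6 to an optimal fractional solution with $t=\lceil2\log n/\log\sigma\rceil$. Then $n^{1/t}\le\sqrt\sigma$, so at most $\sigma$ spare slots are used if $A_0$ is large enough. By symmetry, the bound on two-way loads gives the same factor for cost and twice that factor for congestion. Corollary III.2 supplies the matching lower bound.

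If $\lambda_{\max}\le c_{\min}/\ln n$, choose one path for each request independently from its flow, as in [22]. We may assume that the fractional congestion bound satisfies $\alpha\ge9$. A given link then exceeds congestion $2\alpha$ with probability at most $n^{-3}$. The cost at most doubles with probability at least $1/2$. Repeating the choice until both bounds hold proves Corollary IV.7.

For Corollary IV.8(i), apply Corollary IV.7 with $\epsilon/2$ and $\sigma=\epsilon q/2$. For (ii), treat each chunk as an item, requested with a $1/q$ share of the original traffic. The new instance is feasible, has size $qn\le n^2$, and has caches with at least $q$ slots, so (i) applies. A solution in setting (ii) is also a solution in setting (iii).

For the lower bounds, use Theorem III.1 with $M=2q$ and choose $g$ as in Corollary III.2. In setting (i), first raise every cache capacity to $q$, which preserves feasibility. In all three settings, a node can hold positive fractions of at most $2q$ items. The congestion is therefore $\Omega(\log n/\log q)$. □
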